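\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,bbm,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\Crel}{C^{\mathrm{rel}}}

\begin{document}

\title{Attaining Whittle's Bound for Functions of Age of Information: A Sharp Speedup of Two for Small Sources, and the Limits of Index Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study active sources that share one channel, with independent losses and immediate acknowledgments, and pay arbitrary non-decreasing functions of their Age of Information. We ask how much faster the channel must run for a feasible schedule to attain Whittle's relaxed lower bound. A speedup by an absolute constant always suffices. If no source uses more than a fraction $\delta$ of the channel in the relaxed solution, the speedup needed tends to two as $\delta\to0$, uniformly in the number of sources, the costs and the loss probabilities. One explicit schedule then matches the entire relaxed age distribution of every source. The constant two is sharp: at any smaller speedup there are such instances on which every policy exceeds the bound by an arbitrarily large factor. In contrast, every monotone index computed from a source's own parameters, including Whittle's, needs a worst-case speedup linear in the number of sources to stay within any constant factor of optimal when all ages start at one. Without speedup, three sources, one of them unreliable, can make every monotone index policy arbitrarily worse than optimal. A further example, with three reliable sources, disproves the strong-switch structure theorem of Tripathi and Modiano.
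\end{abstract}

\section{Introduction}

A monitor that tracks many processes over a shared wireless channel must decide, slot by slot, which of them to hear from. The Age of Information (AoI) of a source is the age of the newest sample that the monitor holds from it \cite{kaul}. The harm done by an old sample depends on the application. It saturates for a stable plant, grows exponentially for an unstable one, and jumps at a deadline for an alarm.

For linear costs, simple policies are within a factor two of optimal \cite{kadota}. The Whittle index policy \cite{whittle} is also asymptotically optimal for such costs, under additional assumptions \cite{maatouk,kriouile}.

Tripathi and Modiano \cite{tm} studied arbitrary non-decreasing costs over unreliable channels. They computed the Whittle index and showed that it is optimal for two reliable sources. The index has since been extended to random arrivals \cite{nino}. They also observed that the methods used for linear costs break down, and asked whether the Whittle policy is within a constant factor of optimal. As a route to this, they proposed that optimal policies have a \textit{strong-switch} structure, which would make them index policies. We know of no published policy with a guarantee that covers all the costs and channels in their model.

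Such a guarantee has to be stated with care. With deadline costs and reliable channels, the optimal cost is zero exactly when a pinwheel instance \cite{holte} is schedulable, and deciding this is NP-hard \cite{km}. It is therefore NP-hard to approximate the optimal cost within any factor. The standard remedy is to give the scheduler a faster channel \cite{kp}. The natural benchmark is Whittle's relaxation, in which interference is enforced only on average.

Here we determine the speedup needed to attain this benchmark when sources are \textit{small}, meaning that each uses a small share of the channel in the relaxed solution. The answer is two. Speed $2+\epsilon$ suffices for all non-decreasing costs and all loss probabilities once the shares are below a power of $\epsilon$ (Corollary~\ref{cor:main}). No speed below two comes within any constant factor of the benchmark on all such instances (Theorem~\ref{thm:lower}). Without the assumption on shares, a larger absolute constant suffices.

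We then show that the index approach has no comparable guarantee. A monotone index computed source by source needs a speedup linear in the number of sources, from the initial state in which all ages are one (Theorem~\ref{thm:rule}). At the original speed, even monotone indices tuned to the whole instance can lose an unbounded factor with three sources (Theorem~\ref{thm:three}). This answers the question of \cite{tm} in the negative for general costs. Theorem~\ref{thm:three} also shows that the structural results of \cite{tm} fail for three reliable sources.

The closest positive results concern reliable channels. There, rounding periods to powers of two meets all deadlines at speed two \cite{holte}, and speed close to one is enough when all periods are long \cite{barnoy,gasieniec}. Related constructions give AoI guarantees in \cite{li}. Our factor of two is thus caused by losses and not by rounding. Our policy combines periodic schedules of this kind with the largest-weighted-delay-first rule of Stolyar and Ramanan \cite{sr}, which has optimal delay exponents for a fixed number of queues. We need bounds that hold at every age and for any number of sources, and we obtain them by a martingale argument in the style of Kingman \cite{kingman}. On the negative side, the Whittle policy is known to perform poorly in other bandit models \cite{gms,ghosh}. Groups of tasks that fall due together, which we use in Theorem~\ref{thm:rule}, also drive the lower bounds in \cite{kuszmaul}.

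Section~\ref{sec:model} gives the model and Section~\ref{sec:relax} the relaxation. Section~\ref{sec:main} presents the policy and the sharp speedup. Section~\ref{sec:index} treats index policies, and Section~\ref{sec:appl} gives applications. The proofs are in the Appendix.

\section{Model}
\label{sec:model}

We use the model of \cite{tm}. There are $N$ sources, and at most one is scheduled in each slot $t=1,2,\dots$. A scheduled source $i$ sends a fresh update. The attempt succeeds with probability $p_i\in(0,1]$, independently of the past, and the scheduler learns the outcome at once. We write $q_i=1-p_i$ and call the source \textit{reliable} if $p_i=1$. The ages start at $A_i(1)=1$ and satisfy
\begin{equation}
\label{eq:age}
A_i(t+1)=\begin{cases}1,&\text{if $i$ succeeds in slot $t$},\\ A_i(t)+1,&\text{otherwise}.\end{cases}
\end{equation}
Source $i$ has a non-decreasing cost function $f_i:\mathbb{Z}^+\to[0,\infty)$. A \textit{step cost} has the form $w\ind{a>k}$, with weight $w$ and deadline $k$. Policies are causal and may be randomized.

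\begin{framed}
\begin{definition}
\textit{Cost at Speed $s$}\\
A channel of speed $s\ge1$ has slots that are $1/s$ times as long, and the same success probabilities. Ages counted in these short slots obey \eqref{eq:age}. They are converted to original slots and rounded up before being charged:
\begin{equation*}
C_s(\pi)=\sum_{i=1}^N\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E f_i\big(\lceil A_i(t)/s\rceil\big).
\end{equation*}
\end{definition}
\end{framed}

The optimal cost of the original problem is $C^*=\inf_\pi C_1(\pi)$. A bound on $C_s(\pi)$ can also be read on the original channel, as a guarantee in which ages are stretched by a factor $s$.

\section{Whittle's Relaxation}
\label{sec:relax}

The relaxation gives source $i$ a private channel, to be used in a fraction $\rho_i$ of the slots. The \textit{shares} $\rho_i\ge0$ must satisfy $\sum_i\rho_i\le1$. For integers $h\ge0$, and with $0^0=1$, let
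\begin{equation}
\label{eq:Q}
Q_i(\rho,h)=\max_{j\in\{0,\dots,h\}}(1-jp_i\rho)\,q_i^{\,h-j}.
\end{equation}
As $h$ grows, $Q_i$ falls by $p_i\rho$ per step while it is at least $\rho$, and by a factor $q_i$ per step afterwards. This is the probability that the age exceeds $h$ under the threshold policy with share $\rho$, which may randomize at one age. The cost of that policy is
\begin{equation*}
c_i(\rho)=f_i(1)+\sum_{h\ge1}\big(f_i(h+1)-f_i(h)\big)Q_i(\rho,h).
\end{equation*}

\begin{framed}
\begin{definition}
\textit{Whittle's Bound}
\begin{equation}
\label{eq:rel}
\Crel=\min\Big\{\sum_i c_i(\rho_i):\ \rho_i\ge0,\ \sum_i\rho_i\le1\Big\}.
\end{equation}
\end{definition}
\end{framed}

Each $c_i$ is convex and lower semicontinuous, so the minimum is attained. The proof of the next lemma shows that no policy with share $\rho$ has a smaller age tail than \eqref{eq:Q}. Thus \eqref{eq:rel} is the value of the relaxation.

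\begin{framed}
\begin{lemma}
\label{lem:rel}
For every instance, $\Crel\le C^*$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:rel}.
\end{IEEEproof}

\section{Attaining the Bound}
\label{sec:main}

Our main theorem does not involve the costs. It says that one shared channel can reproduce all the private age distributions at once, after a stretch of time.

\begin{framed}
\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1/2$, let $\sum_i\rho_i\le1$, and put
\begin{equation*}
s_i=2+\epsilon+\epsilon^{-c}\rho_i .
\end{equation*}
There is a policy such that, for every source $i$, every horizon $T$ and every integer $h\ge1$,
\begin{equation}
\label{eq:dom}
\frac1T\sum_{t=1}^T\PP\big(A_i(t)>s_ih\big)\le Q_i(\rho_i,h).
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:main}.
\end{IEEEproof}

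Since $\lceil A/s\rceil>h$ exactly when $A>sh$, we may multiply \eqref{eq:dom} by $f_i(h+1)-f_i(h)$ and sum over $h$ and $i$.

\begin{framed}
\begin{corollary}
\label{cor:main}
Suppose that \eqref{eq:rel} has a minimizer with all shares at most $\delta$. For every $0<\epsilon\le1/2$ there is a policy $\pi$ with
\begin{equation*}
C_s(\pi)\le\Crel\le C^*,\qquad s=2+\epsilon+\epsilon^{-c}\delta .
\end{equation*}
\end{corollary}
\end{framed}

Taking $\delta=1$ and $\epsilon=1/2$ gives one speed that works for every instance. For small $\delta$, taking $\epsilon=\delta^{1/(c+1)}$ gives speed $2+2\delta^{1/(c+1)}$. We have not optimized $c$, and the value given by our proof is large.

\subsection{The Policy}

A private channel offers a source two things. It delivers updates at regular intervals, and after a loss it allows a retry in every slot. We provide the first by releasing jobs periodically and the second by the order in which jobs are served.

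Fix target periods $\tau_i>0$. The \textit{load} of a set $E$ of sources is $r(E)=\sum_{i\in E}1/(p_i\tau_i)$, and $r$ denotes the total load. Source $i$ releases a job at each positive term of a real arithmetic progression with difference $T_i$. A job is \textit{pending} in slot $t$ if it was released at or before time $t$ and has not left. Serving it means scheduling its source, and it leaves when such an attempt succeeds. Its \textit{wait} is $t$ minus its release time, and its \textit{size} is $1/p_i$.

\begin{framed}
\begin{lemma}
\label{lem:stagger}
Let $r\le1$ and $0<\eta\le1/10$. There are progressions with $T_i\le\tau_i$ for which the following holds. Let $E$ be the set of sources whose $p_i$ lie in a given subinterval of $[\alpha,1]$, where $\alpha>0$. In any time interval of length $x\ge0$, the jobs released by $E$ have total size at most
\begin{equation*}
\big(r(E)+\eta\big)x+O(\eta^{-4})/\alpha .
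\end{equation*}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Appendix~\ref{pf:stagger} gives an explicit construction.
\end{IEEEproof}

Now let $r<1$ and $0<\epsilon\le(1-r)/10$. Put $\ell_i=\ln(1/q_i)$. For an unreliable source, round $\ell_i$ down to an integer power of $1+\epsilon$ and call the result its \textit{slope}. Each power defines a \textit{class}, which may be empty.

Divide the classes into \textit{bands} of $g$ consecutive classes, where $g$ is the least integer with $(1+\epsilon)^g\ge1/\epsilon$. A band is \textit{crowded} if its load exceeds $\epsilon^2$. A \textit{block} consists of an uncrowded band and the maximal run of crowded bands immediately above it. Fewer than $\epsilon^{-2}$ bands are crowded, so a block has at most $m=g(1+\lfloor\epsilon^{-2}\rfloor)$ classes. The reliable sources form one more block, above all the others.

\begin{framed}
\begin{definition}
\textit{Staggered Weighted-Wait Policy}\\
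Release jobs as in Lemma~\ref{lem:stagger}, with $\eta=\epsilon^2/m$. In each slot, take the highest block that has a pending job. Serve a job in it with the largest \textit{score}, defined as slope times wait. In the reliable block, serve the oldest job. Idle if no job is pending.
\end{definition}
\end{framed}

The policy needs only the oldest pending job of each source, so a decision takes $O(N)$ operations.

\begin{framed}
\begin{theorem}
\label{thm:tail}
There is an absolute constant $c_0$ with the following property. Let $r<1$ and $0<\epsilon\le(1-r)/10$. Under the policy above, for every source $i$, every slot $t$ and every $x>0$,
\begin{equation*}
\PP\Big(A_i(t)>\tau_i+\frac{x+\epsilon^{-c_0}/p_i}{1-r-6\epsilon}\Big)\le q_i^{\,x}.
\end{equation*}
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:tail}.
\end{IEEEproof}

Thus the age tail of each source decays almost as fast as if that source owned all of the spare capacity $1-r$. This holds however many sources there are. The difficulty is that a delayed source can be delayed further by unlucky runs of slightly more reliable sources. The scores make those sources give way, by an amount that exactly offsets their bad luck.

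To imitate the relaxation with load $r$, we must stretch its periods by $1/r$ and its tails by about $1/(1-r)$. The two factors meet at $r=1/2$, which gives Theorem~\ref{thm:main}.

\subsection{Two Is Necessary}

\begin{framed}
\begin{theorem}
\label{thm:lower}
Let $1\le s<2$, $\delta>0$ and $K<\infty$. There is an instance with step costs such that \eqref{eq:rel} has a minimizer with all shares at most $\delta$, and $C_s(\pi)>K\Crel$ for every policy $\pi$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:lower}.
\end{IEEEproof}

This is a statement about $\Crel$ and not about $C^*$. It shows that no analysis which compares a policy with Whittle's bound can cover all costs at a speed below two.

\section{Index Policies}
\label{sec:index}

An \textit{index policy} gives each source a non-decreasing function $F_i$ and schedules a source with the largest $F_i(A_i(t))$. We break ties in favor of the older source, and then the lower label. The appeal of Whittle's index is that each source can compute it alone.

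\begin{framed}
\begin{definition}
\textit{Index Rule}\\
An index rule assigns a non-decreasing function $F$ to each pair $(f,p)$. It may depend on the speed, but not on the other sources or their number.
\end{definition}
\end{framed}

Whittle's index is such a rule, whether it is computed for $f(a)$ or for $f(\lceil a/s\rceil)$.

\begin{framed}
\begin{theorem}
\label{thm:rule}
Fix $s\ge1$, an index rule, an integer $k\ge2$ and $K<\infty$. There is an instance with at most $8ks+1$ reliable sources, having step costs with deadlines at least $k$, on which the resulting policy $\pi$, started with all ages equal to one, has $C_s(\pi)>KC^*$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:rule}.
\end{IEEEproof}

With $k=2$, a rule that has a finite ratio on all instances with at most $N$ sources needs speed above $(N-1)/16$. A reliable source with deadline at least $k$ needs no share above $1/k$. Hence index rules also fail on the instances with small sources for which speed $2+\epsilon$ is enough.

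One may instead tune the functions $F_i$ to the whole instance. Following \cite{tm}, call a stationary policy $\pi:(\mathbb{Z}^+)^N\to\{1,\dots,N\}$ \textit{strong-switch-type} if $\pi(\bm x)=i$ implies $\pi(\bm x')=i$ whenever $x_i'\ge x_i$ and $x_j'\le x_j$ for all $j\ne i$. Every index policy has this property, also when ties are broken by label alone.

\begin{framed}
\begin{theorem}
\label{thm:three}
The following hold at speed one, from any initial ages.

(a) There is an instance with three reliable sources and bounded costs on which no strong-switch-type policy is optimal. Every optimal cycle contains two state-action pairs that violate the property.

(b) For every $K<\infty$ there is an instance with three sources, step costs and $(p_1,p_2,p_3)=(1,1,\frac12)$ on which every strong-switch-type policy costs more than $KC^*$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:three}.
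\end{IEEEproof}

Part (a) contradicts Theorems 4 and 5 and Corollary 1 of \cite{tm}. The argument there exchanges the actions taken in two states. One exchange needs the uninvolved sources to be no older in the first state, and the other needs them to be no older in the second. With two sources no source is uninvolved, so this issue does not affect the two-source theorem of \cite{tm}.

\section{Applications}
\label{sec:appl}

\subsection{Remote Monitoring}

The monitoring errors of linear time-invariant systems and of symmetric two-state Markov chains are non-decreasing functions of age \cite[Section VII]{tm}. Corollary~\ref{cor:main} therefore applies to any mixture of them. The speed it requires is bounded independently of the number of plants, their eigenvalues and their loss probabilities.

\subsection{Guarantees on the Original Channel}

Theorem~\ref{thm:tail} needs no faster channel. At any load below one, a single schedule gives a hard age bound to every reliable source and a geometric tail bound to every other source.

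Corollary~\ref{cor:main} also yields an ordinary approximation ratio when costs grow polynomially. If every $f_i(a)/a^d$ is non-increasing, then $f_i(A)\le s^df_i(\lceil A/s\rceil)$. The policy and the value of $s$ in the corollary then satisfy $C_1(\pi)\le s^dC^*$.

\section{Conclusion}

For arbitrary non-decreasing functions of age over unreliable channels, Whittle's bound can be attained with a constant speedup. For small sources the threshold is exactly two. No monotone index computed source by source achieves this at any constant speedup.

We have not determined the best constant when some sources are large. We also do not know whether index policies tuned to the instance succeed at a constant speed, or whether an efficient policy can match $C^*$ itself at speed $1+\epsilon$.

\appendix

\subsection{Proof of Lemma~\ref{lem:rel}}
\label{pf:rel}

Fix a policy. Let $\rho_i^T$ be the expected fraction of the first $T$ slots given to source $i$, and let $S_i^T(h)=\frac1T\sum_{t\le T}\PP(A_i(t)>h)$. The start, and each success, accounts for at most $j$ slots with age at most $j$. Hence
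\begin{equation*}
S_i^T(j)\ge1-jp_i\rho_i^T-j/T .
\end{equation*}
In every slot the age increases with conditional probability at least $q_i$, so
\begin{equation*}
S_i^T(h+1)\ge q_iS_i^T(h)-1/T .
\end{equation*}
Take a sequence of horizons along which every $\rho_i^T$ converges to some $\rho_i$. Then $\sum_i\rho_i\le1$, and along this sequence $\liminf S_i^T(h)\ge Q_i(\rho_i,h)$ for all $h$. By Fatou's lemma, source $i$ costs at least $c_i(\rho_i)$.

\subsection{Proof of Lemma~\ref{lem:stagger}}
\label{pf:stagger}

Let $J=\lceil6/\eta\rceil$ and $\zeta=1/J$. Round each $\tau_i$ down to an integer power $T_i$ of $2^{1/J}$, so that $1/T_i\le(1+\zeta)/\tau_i$.

\textit{Step 1: one family.} We show that any set $\mathcal F$ of sources can be given phases so that it releases at most
\begin{equation}
\label{eq:family}
(1+\zeta)^2x\sum_{i\in\mathcal F}\frac1{\tau_i}+3J^2
\end{equation}
jobs in any interval of length $x$.

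Split $\mathcal F$ into at most $J$ groups, within each of which the periods differ by powers of two. Consider a group with total rate $\mu=\sum1/T_i$. Choose $P$, differing from its periods by powers of two, with $J\le\mu P<2J$. Fewer than $2J$ of its sources have $T_i\le P$. Give these arbitrary phases. Each releases at most $x/T_i+1$ jobs in the interval.

Suppose that sources remain, with total rate $\mu'$. Take a grid with spacing $P/\lceil\mu'P\rceil$. In order of increasing period, give each remaining source a progression of difference $T_i$ in the grid, disjoint from the earlier ones. This is possible because the part already used is a union of progressions of difference $T_i$, and its rate is less than that of the grid.

The grid has rate at most $\mu'+1/P\le\mu'+\zeta\mu$. So the group releases at most $(1+\zeta)\mu x+2J+1$ jobs. Summing over the groups gives \eqref{eq:family}.

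\textit{Step 2: choosing the families.} Sort the sources by $p_i$, and lay their loads end to end as half-open subintervals of $[0,1)$. A source whose subinterval contains a multiple of $\zeta$ forms a family by itself. There are at most $J$ of these. The other sources form at most $J$ runs, each of load at most $\zeta$. Cut the runs into families wherever $p_i$ crosses a power of $1+\zeta$, and apply Step 1 to each family.

Let $p_{\mathcal F}$ be the least $p_i$ in a family $\mathcal F$. By \eqref{eq:family}, the jobs it releases in the interval have total size at most
\begin{equation*}
(1+\zeta)^3r(\mathcal F)x+3J^2/p_{\mathcal F}.
\end{equation*}
Sum this over the families that meet $E$. At most two of them are not contained in $E$, and these have load at most $\zeta$ each. The coefficient of $x$ is therefore at most
\begin{equation*}
(1+\zeta)^3\big(r(E)+2\zeta\big)\le r(E)+6\zeta\le r(E)+\eta .
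\end{equation*}
At most $2J$ families lie between two consecutive powers of $1+\zeta$, and those that meet $E$ have $p_{\mathcal F}\ge\alpha/(1+\zeta)$. A geometric sum gives $\sum1/p_{\mathcal F}=O(J^2)/\alpha$, which proves the lemma.

\subsection{Proof of Theorem~\ref{thm:tail}}
\label{pf:tail}

In this proof $B$ denotes a number, changing from line to line, that is at most a fixed power of $1/\epsilon$. Both $m$ and $1/\eta$ are such numbers. Put
\begin{equation*}
\gamma=1-r-5\epsilon\ge\epsilon .
\end{equation*}
We regard the system as empty and idle in slots $t\le0$.

\textit{Step 1: from ages to waits.} Let $D_i(t)$ be the largest wait of a pending job of source $i$, or zero if there is none. Then
\begin{equation}
\label{eq:AD}
A_i(t)\le T_i+D_i(t).
\end{equation}
Indeed, suppose that $a=A_i(t)>T_i$. The source releases a job in $(t-a,t-a+T_i]$ and has no success in slots $t-a+1,\dots,t-1$. That job is pending in slot $t$, with wait at least $a-T_i$.

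\textit{Step 2: reliable sources.} Let $t-L$ be the last slot before $t$ in which no reliable source was served. No reliable job was pending in that slot. The $L-1$ jobs served since then were all released after it, so Lemma~\ref{lem:stagger} gives $L-1\le(r+\eta)L+B$. Hence $D_i(t)\le L\le B$ for every reliable source. With \eqref{eq:AD}, this proves the theorem for these sources.

\textit{Step 3: one attempt.} For $0<\theta<\ell_i$ let
\begin{equation*}
\lambda_i=\frac{\theta}{p_i(1-\theta/\ell_i)},
\end{equation*}
which equals $\theta$ for a reliable source. We claim that
\begin{equation}
\label{eq:mart}
q_ie^{\theta}+p_ie^{\theta-\lambda_i}\le1 .
\end{equation}
This is clear if $p_i=1$. Otherwise, equality holds when $\lambda_i$ is replaced by
\begin{equation*}
\theta+\ln\frac{p_i}{1-q_ie^\theta}=\int_0^\theta\frac{dy}{1-e^{-(\ell_i-y)}} .
\end{equation*}
By the concavity of $1-e^{-x}$, the denominator of the integrand is at least $(1-\theta/\ell_i)p_i$. So the integral is at most $\lambda_i$, and \eqref{eq:mart} follows.

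\textit{Step 4: the induction.} Fix a block of unreliable classes, with slopes $w_1<\dots<w_n$, where $n\le m$. Let $Y_k(t)$ be the largest score of a pending job in classes $1,\dots,k$ of the block, or zero if there is none. In particular $Y_0=0$. A job pending at one time was, at any earlier time, either pending or not yet released. So $Y_k$ increases by at most $w_k$ per slot.

Put $v_k=w_k/(1-e^{-w_k})$, which is at least one and increases with $k$. We will show that
\begin{equation}
\label{eq:ind}
\sup_t\E e^{\gamma Y_k(t)}\le e^{Bv_k}\sup_t\E e^{\gamma Y_{k-1}(t)} .
\end{equation}
This implies the theorem. Iterating it at most $m$ times gives $\E e^{\gamma Y_k(t)}\le e^{Bv_k}$. A source $i$ in class $k$ has $w_kD_i(t)\le Y_k(t)$ and $v_k\le\ell_i/p_i$. It also has $\gamma w_k\ge\gamma\ell_i/(1+\epsilon)\ge(\gamma-\epsilon)\ell_i$. By Markov's inequality,
\begin{equation*}
\PP\Big(D_i(t)>\frac{x+B/p_i}{\gamma-\epsilon}\Big)\le e^{-\ell_ix}=q_i^{\,x},
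\end{equation*}
and \eqref{eq:AD} finishes the argument. It remains to prove \eqref{eq:ind} for a fixed $k$.

\textit{Step 5: the choice of $\theta$.} Let $U$ be the set of sources in classes $k,\dots,n$ or in higher blocks. All of them have $p_i\ge\alpha$, where $\alpha=1-e^{-w_k}$. Let $r_j$ be the load of class $j$ plus $\eta$.

Call a source of a higher block \textit{near} if it is in the band immediately above our block, and \textit{far} otherwise. That band is uncrowded, so the near sources have load at most $\epsilon^2$. Let $r_{\mathrm{far}}$ be the load of the far sources, which include the reliable ones. For $\theta<w_k$, the factor $1/(1-\theta/\ell_i)$ is at most $(1+\epsilon)/\epsilon$ for near sources and at most $1/(1-\epsilon)$ for far sources. Accordingly, put
\begin{equation*}
r_+=\frac{1+\epsilon}{\epsilon}(\epsilon^2+\eta)+\frac{r_{\mathrm{far}}+\eta}{1-\epsilon}.
\end{equation*}
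Since $m\eta=\epsilon^2$ and $\epsilon\le1/10$, we have
\begin{equation*}
\sum_{j=k}^nr_j+r_+\le r+\epsilon^2+2.2\epsilon+1.3\epsilon\le r+4\epsilon .
\end{equation*}

Let $x_j=1/(1-\theta/w_j)$ for $k\le j\le n$. As $\theta$ increases from $0$ to $w_k$, the sum $\sum_jr_j(x_j-1)$ increases continuously from $0$ to infinity. Choose $\theta$ so that it equals $\gamma$. Because $x_j-1=x_j\theta/w_j$, we obtain
\begin{equation}
\label{eq:theta}
\sum_{j=k}^n\frac{r_jx_j\theta}{w_j}=\gamma,\qquad \sum_{j=k}^nr_jx_j+r_+\le1-\epsilon .
\end{equation}
These relations imply $x_j\le1/\eta$ and $\theta\ge\gamma w_k$.

\textit{Step 6: a bound on every sample path.} Fix $t$ and suppose that $Y_k(t)>Y_{k-1}(t)$. Then $z=Y_k(t)$ is the score of a job of class $k$, which we call the tagged job. Let $t_0$ be the last slot before $t$ in which no source of $U$ was served. Put
\begin{equation*}
L=t-t_0,\qquad y=Y_{k-1}(t_0),\qquad\Delta=z-y .
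\end{equation*}

In slot $t_0$ no job of a higher block was pending, and every pending job of a class $j\ge k$ had score at most $y$. So any job of class $j\ge k$ that is pending after $t_0$ was released no earlier than $t_0-y/w_j$. For the tagged job this gives $L\ge\Delta/w_k$. It follows that $L-\Delta/w_j\ge0$ for all $j\ge k$, whatever the sign of $\Delta$.

Now take a job of class $j\ge k$ that is served strictly between $t_0$ and $t$. At that moment its score is at least that of the tagged job, where we count a score as negative before release. Its slope is also at least that of the tagged job. Had it stayed until $t$, its score would be at least $z$. Its release time therefore lies in
\begin{equation*}
[\,t_0-y/w_j,\ t-z/w_j\,],
\end{equation*}
an interval of length $L-\Delta/w_j$. Jobs of higher blocks that are served between $t_0$ and $t$ were released in $(t_0,t)$.

Let $\Sigma$ be the sum of $\lambda_i$ over the successes strictly between $t_0$ and $t$. Apply Lemma~\ref{lem:stagger} to each class $j\ge k$, to the near sources and to the far sources. Using \eqref{eq:theta}, we get
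\begin{align}
\Sigma&\le\theta\sum_{j=k}^nx_jr_j\Big(L-\frac{\Delta}{w_j}\Big)+\theta r_+L+\frac{B\theta}{\alpha}\nonumber\\
&\le(1-\epsilon)\theta L-\gamma\Delta+Bv_k .\label{eq:path}
\end{align}

\textit{Step 7: taking expectations.} Let $u=\lceil1/\alpha\rceil$. Then $v_k\le w_ku\le2v_k$, and $\theta u\ge\gamma\ge\epsilon$. Give a slot the value $\theta-\lambda_i\ind{\text{success}}$ if it serves a source $i\in U$, and the value zero otherwise. Let $M_\nu$ be the total value of the $\nu u$ slots just before $t$. By \eqref{eq:mart}, the conditional mean of $e^{M_\nu}$, given everything before those slots, is at most one.

In the situation of Step 6, take $\nu=\lfloor(L-1)/u\rfloor$. All of these $\nu u$ slots serve $U$, and $\nu u<L\le(\nu+1)u$. By \eqref{eq:path},
\begin{equation*}
M_\nu\ge\theta\nu u-\Sigma\ge\epsilon^2\nu+\gamma\Delta-Bv_k .
\end{equation*}
Also $y\le Y_{k-1}(t_\nu)+2v_k$, where $t_\nu=t-(\nu+1)u$. Since $z=y+\Delta$, on every sample path we have
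\begin{equation*}
e^{\gamma Y_k(t)}\le e^{\gamma Y_{k-1}(t)}+e^{Bv_k}\sum_{\nu\ge0}e^{\gamma Y_{k-1}(t_\nu)+M_\nu-\epsilon^2\nu}.
\end{equation*}
For each fixed $\nu$, the variable $Y_{k-1}(t_\nu)$ is determined before the slots counted in $M_\nu$. Take expectations, and use $\sum_\nu e^{-\epsilon^2\nu}\le2/\epsilon^2$ and $v_k\ge1$. This gives \eqref{eq:ind}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

A source with $\rho_i=0$ has $Q_i=1$ and can be ignored. Let $\xi=\epsilon/40$. Apply Theorem~\ref{thm:tail} with $\xi$ in place of $\epsilon$ and with
\begin{equation*}
\tau_i=\frac{2}{(1+\xi)p_i\rho_i}.
\end{equation*}
The load is at most $(1+\xi)/2$, so the theorem applies. Moreover $1/(1-r-6\xi)\le\sigma$, where $\sigma=2/(1-13\xi)$ lies in $[2,2+\epsilon]$.

Fix a source and drop its subscript. Put $R=1/(p\rho)$, so that $1\le1/p=\rho R$. With $B$ as in Appendix~\ref{pf:tail}, for all $t$ and all $x>0$,
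\begin{equation}
\label{eq:tail2}
\PP\Big(A(t)>\frac{2R}{1+\xi}+\sigma x+B\rho R\Big)\le q^x .
\end{equation}
Let $x_0=\ln(2/\xi)/p$. Then $q^{x_0}\le\xi/2$ and $x_0\le B\rho R$.

\textit{Case 1: $h\ge(1-\xi/2)R$.} Let $j=\lfloor(1-\xi/2)R\rfloor$ and $x=h-j+x_0$. Then
\begin{equation*}
q^x\le(1-j/R)\,q^{h-j}\le Q(\rho,h).
\end{equation*}
Since $2R/(1+\xi)\le\sigma(j+1)$ and $R\le2h$, the threshold in \eqref{eq:tail2} is at most $(\sigma+B\rho)h$. This proves \eqref{eq:dom} when $c$ is large enough.

\textit{Case 2: $h<(1-\xi/2)R$.} Let $\Phi(a)=\frac1T\sum_{t\le T}\PP(A(t)\le a)$. Since $Q(\rho,h)\ge1-h/R$, it suffices to show that $\Phi(\lfloor s\rfloor h)\ge h/R$.

Take $x=x_0$ in \eqref{eq:tail2}. We obtain a positive integer $b$ with
\begin{equation*}
\Phi(b)\ge1-\frac\xi2,\qquad b\le\Big(\frac2{1+\xi}+B_0\rho\Big)R,
\end{equation*}
where $B_0$ is at most a fixed power of $1/\epsilon$. Every visit to age $a+1$ follows a visit to age $a$. So $\Phi$ has non-increasing increments, and $\Phi(a)\ge(1-\xi/2)\min(1,a/b)$ for positive integers $a$. As $h/R<1-\xi/2$, it is enough to check that
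\begin{equation}
\label{eq:floor}
(1-\xi/2)\lfloor s\rfloor\ge\frac2{1+\xi}+B_0\rho .
\end{equation}

Choose $c$ so that $\epsilon^{-c}\ge4B_0/\xi$, and note that $2-\xi-2/(1+\xi)\ge\xi/2$. If $B_0\rho\le\xi/2$, then \eqref{eq:floor} follows from $\lfloor s\rfloor\ge2$. Otherwise $s\ge3+2B_0\rho$, so $\lfloor s\rfloor\ge2+2B_0\rho$, and \eqref{eq:floor} follows again.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

Choose $n$ so large that $H=n+1$ satisfies $1/H\le\delta$ and $\beta:=s-n/H<1$. Take $n$ reliable sources with cost $\ind{a>H}$. Add a source $0$ with $p_0=1/2$ and cost $w\ind{a>D}$, where $D$ is a large integer and $w=4^{-D}$.

The objective in \eqref{eq:rel} is
\begin{equation*}
wQ_0(\rho_0,D)+\sum_{i=1}^n\max(0,1-H\rho_i).
\end{equation*}
The first term is non-increasing in $\rho_0$. Raising $\rho_0$ from $1/H$ to $1/H+x$ lowers it by at most $wDx\le x$, and makes the sum at least $Hx$. So the equal shares $1/H$ form a minimizer. At these shares only $j<2H$ contributes to \eqref{eq:Q} for source $0$. Hence
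\begin{equation*}
\Crel\le w\,2^{2H-D}.
\end{equation*}

Fix a policy and a slot $t$, and let $L=\lfloor sD\rfloor$ and $H'=\lfloor sH\rfloor$. Condition on the past and on the internal randomness of the policy. Follow the next $L$ slots along the path on which every attempt of source $0$ fails.

Suppose that some reliable source is unserved for $H'$ consecutive slots of this path. It then pays a cost of one, and the path has probability at least $2^{-L}\ge w$.

Otherwise every reliable source receives at least $\lfloor L/H'\rfloor$ slots. The number of attempts of source $0$ is then at most
\begin{equation*}
L\Big(1-\frac{n}{sH}\Big)+n\le\beta D+n .
\end{equation*}
The path has probability at least $2^{-\beta D-n}$, and source $0$ pays $w$ in slot $t+L$.

In both cases the expected cost of slots $t,\dots,t+L$ is at least $w2^{-\beta D-n}$. Therefore
\begin{equation*}
\frac{C_s(\pi)}{\Crel}\ge\frac{2^{(1-\beta)D-n-2H}}{2D+1},
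\end{equation*}
which exceeds $K$ when $D$ is large.

\subsection{Proof of Theorem~\ref{thm:rule}}
\label{pf:rule}

Let $d=\lfloor ks\rfloor$ and $D=\lfloor4ds\rfloor$. All sources are reliable. A \textit{slow} source has cost $\ind{a>4d}$. A \textit{fast} source of weight $w$ has cost $w\ind{a>k}$. At speed $s$ they pay when their ages exceed $D$ and $d$, respectively. We then call them \textit{late}.

Slow sources receive the lowest labels. One source \textit{beats} another, at given ages, if the policy prefers it. For each weight $w$, record whether a slow source of age $a$ beats a fast source of weight $w$ and age $b$, for all $a\le D$ and $b\le8d$. There are finitely many possible records, so infinitely many weights $2^{-j}$, $j\ge0$, have the same record. Choose two of them, $w$ and $w'$, with
\begin{equation*}
\frac{w}{D+1}>8dKw' .
\end{equation*}
Call fast sources with these weights \textit{heavy} and \textit{light}, respectively. Light sources receive the highest labels.

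Our instances have at most $2d$ slow sources, one heavy source and $8d$ light sources, and at most $8d+1$ sources in all. At speed one, we can serve the heavy source in even slots and the slow sources in turn in odd slots. So $C^*\le8dw'$. Call an instance \textit{bad} if the index policy costs at least $w/(D+1)$ at speed $s$. It suffices to find a bad instance.

We use two facts. First, in every slot $t\ge n$, any $n$ sources include one of age at least $n$. Second, an instance is bad if, from some time on, a slow or heavy source can be served only when it is late.

\textit{Step 1.} If a light source of age $8d$ beats the heavy source at age $d$, then the heavy source and $8d$ light sources form a bad instance. So assume that the heavy source at age $d$ beats a light source of age $8d$.

\textit{Step 2.} Let $H\le D$ be the least age at which a slow source beats a fast source of age $d$. It is the same for both weights. If there is no such age, then one slow source and $d$ light sources form a bad instance. If $H\le2d$, then $2d$ slow sources and the heavy source form a bad instance. So assume that $2d<H\le D$.

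By Step 1 and transitivity, a slow source of age $H$ beats a light source of age $8d$. The records agree, so it also beats the heavy source at age $8d$.

We now find an instance in which, from slot $d$ on, slow sources are served exactly in the slots
\begin{equation}
\label{eq:bursts}
jH,\ jH+1,\ \dots,\ jH+d-1,\qquad j\ge1 .
\end{equation}
The heavy source is late after each of these runs, so such an instance is bad.

\textit{Step 3.} Suppose that the heavy source at age $1$ beats a slow source of age $H-1$. Take $d$ slow sources and the heavy source. No slow source is served before it has age $H$. All of them reach that age in slot $H$ and are served one after another. Each is then served again every $H$ slots, which gives \eqref{eq:bursts}.

\textit{Step 4.} Otherwise, a light source of age $d$ beats a slow source of age $H-1$, which in turn beats the heavy source at age $1$. Take $d$ slow sources, the heavy source and $d$ light sources. From slot $d$ on, some light source has age at least $d$. So from then on no slow source is served at an age below $H$, and the heavy source is never served at age $1$.

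We prove \eqref{eq:bursts} by induction on the slot $t\ge d$. Assume that it holds in slots $d,\dots,t-1$. Any $3d+1$ consecutive slots in this range contain $d+1$ consecutive slots given to fast sources, and hence at least $d/2$ given to light sources. Light sources are served oldest first, so any $6d+2$ consecutive slots in the range serve all of them. Their ages up to slot $t$ are thus at most $7d+1$. By Step 1, once the heavy source has age $d$, it takes the next slot that goes to a fast source. Its age is thus at most $2d$.

All fast ages in slot $t$ are therefore at most $8d$. By Step 2, slot $t$ goes to a slow source exactly when some slow source has age at least $H$.

No slow source has such an age before slot $H$. Let $t=H+j$ with $0\le j<d$. At most $d-1-j$ slow sources were served in slots $j+1,\dots,d-1$, and $j$ were served in slots $H,\dots,H+j-1$. So one of them has not been served after slot $j$, and its age is at least $H$. Hence the $d$ slow sources are served once each in slots $H,\dots,H+d-1$. From then on, each reaches age $H$ exactly $H$ slots after its last service. This completes the induction.

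\subsection{Proof of Theorem~\ref{thm:three}}
\label{pf:three}

\textit{Part (a).} List each cost function by its values at ages $1,2,\dots$, and take
\begin{align*}
f_1&=(0,3,10,10,\dots),\\
f_2&=(0,0,0,1,10,10,\dots),
\end{align*}
together with $f_3(a)=10\cdot\ind{a>11}$. A \textit{gap} of length $X$ for source $i$ is a stretch of slots in which its age runs through $1,\dots,X$, and which ends with a service or at the horizon. With $(b_1,b_2,b_3)=(3,1,\frac3{11})$, we have
\begin{equation}
\label{eq:gap}
3+\sum_{a=1}^Xf_i(a)\ge b_iX .
\end{equation}
Equality holds exactly for $X\in\{1,2\}$ when $i=1$, for $X\in\{3,4\}$ when $i=2$, and for $X=11$ when $i=3$. Call these gaps \textit{tight}. There is a $\kappa\in(0,1)$ such that every other gap has slack at least $\kappa X$.

Sum \eqref{eq:gap} over all gaps in the first $T$ slots. Their number is at most three more than the number of services. So the average cost is at least
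\begin{equation*}
b_1+b_2+b_3-3+\kappa\phi-O(1/T)=\tfrac{14}{11}+\kappa\phi-O(1/T),
\end{equation*}
where $\phi$ is the fraction of slots that are idle or lie in a gap that is not tight. Other initial ages can only increase the cost of a given sequence of actions.

The cycle $3,1,2,1,1,2,1,1,1,2,1$ has only tight gaps, so $C^*=14/11$. Every optimal schedule therefore contains arbitrarily long stretches with no idle slot and only tight gaps.

In such a stretch, number the slots so that source $3$ is served at the multiples of $11$. Source $1$ has gaps of length at most two, so source $2$ avoids the residues $10$, $0$ and $1$ modulo $11$. Its own gaps have length three or four. It must therefore be served at residues $9$ and $2$, and at exactly one of $5$ and $6$.

If it is served at $5$, the schedule takes action $2$ in state $(1,3,5)$ and action $1$ in state $(1,3,8)$. If it is served at $6$, the schedule takes action $1$ in state $(1,3,5)$ and action $2$ in state $(1,3,9)$. In both cases, lowering only the age of source $3$ changes the choice between sources $1$ and $2$. This violates the strong-switch property.

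\textit{Part (b).} Let $D$ be a large multiple of $8$, and take
\begin{equation*}
f_1=\ind{a>3},\qquad f_2=\ind{a>4},\qquad f_3=2^{-D}\ind{a>D}.
\end{equation*}
The cycle $1,2,3,1,3,2,1,3$ meets the first two deadlines and gives source $3$ three slots in every eight. Hence $C^*\le2^{-D}2^{-3D/8}$.

Fix a strong-switch-type policy and any state. Follow the next $D$ slots along the path on which every attempt of source $3$ fails. This path has probability at least $2^{-D}$. So if source $1$ or $2$ pays on it, or in the slot just after it, these $D+1$ slots have expected cost at least $2^{-D}$.

Suppose that neither pays. Then $(A_1,A_2)$ stays in $\{1,2,3\}\times\{1,2,3,4\}$. For each of these twelve pairs, the values of $A_3$ that give action $1$ form an initial segment, and so do those that give action $2$. One of the two segments is empty, so the action changes at most once as $A_3$ grows. The path thus splits into at most $13$ phases, in each of which the action is a fixed function of $(A_1,A_2)$.

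Consider three consecutive slots that are more than eight slots away from both ends of their phase. We claim that at most one of them serves source $3$. Suppose that two do. Every three consecutive slots serve source $1$, and every four serve source $2$. This forces the three slots to be the middle of the pattern
\begin{equation*}
1,2,3,1,3,2,1 .
\end{equation*}
The pattern takes action $3$ at the pairs $(2,1)$ and $(1,3)$, and it leads to the pair $(1,2)$.

By the strong-switch property, the action at $(1,2)$ is also $3$, which leads to $(2,3)$. Action $1$ there would force action $1$ at $(2,1)$, and action $2$ would force action $2$ at $(1,3)$. So the action is again $3$, which leads to $(3,4)$. From that pair, source $1$ or source $2$ must pay in the next slot. This contradiction proves the claim.

Source $3$ therefore makes at most $D/3+c_1$ attempts on the path, where $c_1$ is an absolute constant, and it pays $2^{-D}$ in the slot after the path. In all cases, any $D+1$ consecutive slots have expected cost at least $2^{-D}2^{-D/3-c_1}$. The ratio of the policy's cost to $C^*$ is at least $2^{D/24-c_1}/(D+1)$, which exceeds $K$ when $D$ is large.

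\end{document}
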